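\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage}
\usepackage[authoryear]{natbib}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vc}{\operatorname{vec}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Memory Cost of Online Statistical Inference with Matrix Context}
\author{Claude}
\date{Autonomous unpublished manuscript}
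\maketitle

\begin{abstract}
Online methods for decision-making with a $d\times d$ matrix context pursue two savings at once. They discard each observation after using it, and they exploit a rank-$r$ reward parameter in the hope of learning from about $dr$ rounds instead of $d^2$. We prove that the two savings are in general incompatible. Let the contexts be i.i.d.\ Gaussian with an unknown covariance of condition number at most $d$. A procedure that stores its data, using $\tilde O(d^3r)$ bits, finds a near-optimal policy and its value in $\tilde O(dr)$ rounds. Any procedure with $S$ bits of memory needs $\tilde\Omega(\min\{d^2,\,dr(d^3r/S)^{1/3}\})$ rounds, even with unlimited computation. With the $\tilde O(d^2)$ bits of a fully online method, it needs $\tilde\Omega(\min\{d^2,d^{3/2}r\})$ rounds. Until then its memory is distributed almost as if the data were pure noise, so its decisions are no better than coin flips and its valid confidence intervals are uninformative. Thus $d^3r$, the size of the whole data set, is the memory threshold for offline sample efficiency. We find the same threshold, up to a constant factor in the number of bits, for contexts with independent entries and small noise. The main proof combines an information inequality for posterior replicas with a recursion for overlap moments, and uses no hardness conjecture.
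\end{abstract}

\noindent{\it Keywords}: online inference, contextual bandit, low-rank matrix, memory-sample tradeoff, streaming lower bound.

\section{Introduction}\label{sec:intro}

A clinic or a mobile health application may have to choose an intervention after seeing an image, and later report how much the intervention helps and which pixels matter. \citet{han2022} model this task as a bandit with a matrix context. In round $t$ the decision-maker sees $X_t\in\bR^{d\times d}$, chooses $a_t\in\{0,1\}$, and receives
\begin{equation}\label{eq:model}
y_t=\ip{M_{a_t}}{X_t}+\xi_t ,
\end{equation}
where $M_0,M_1$ have rank $r\ll d$ and $\xi_t$ is noise. The targets of inference are linear forms $\ip{M_i}{T}$, such as single entries, and the optimal policy value
\[
V^*=\bE\max\{\ip{M_0}{X},\ip{M_1}{X}\}.
\]

Two resources are scarce in this problem. The first is the number of rounds. A rank-$r$ matrix has about $2dr$ degrees of freedom, and offline methods learn it from $\tilde O(dr)$ observations. The second is storage. Each observation contains $d^2$ numbers, so even this small data set contains about $d^3r$ numbers. For this reason \citet{han2022} design a \emph{fully online} procedure, which keeps a few $d\times d$ matrices and no past observations. Their theory assumes independent standard Gaussian pixels and an accurate initial estimate, which their experiments compute offline. They suggest that other context distributions can be handled too.

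This leaves a basic question. \emph{Can a procedure that discards its data keep the statistical benefit of low rank? If not, how much must it remember?} One might expect $(dr)^2$ numbers to suffice, because that is enough to run Newton's method in the intrinsic dimension. We show that the answer is $d^3r$: essentially all of the data. Our contributions are as follows.

\begin{itemize}
\item \textbf{A polynomial price for discarding data.} We allow the Gaussian pixels to be correlated. Theorem~\ref{thm:main} gives a family of environments in which, for a number of rounds that is polynomially larger than $dr$, the memory of every procedure with at most $d^{3-\gamma}r$ bits is nearly distributed as it is under pure noise. Here $\gamma>0$ is arbitrary and $r\le d^{1-\gamma}$. Table~\ref{tab:rates} lists the bound at several memory sizes. For $r\ge\sqrt d$, a fully online procedure needs $\tilde\Omega(d^2)$ rounds, as many as a least squares fit that ignores the rank.

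\item \textbf{Consequences for decisions and inference.} During those rounds the procedure earns a vanishing fraction of $V^*$. A valid interval for an entry has no nontrivial power to exclude zero, and a valid interval for $V^*$ has constant length (Corollary~\ref{cor:inference}). Together with an upper bound for stored data, this identifies the memory threshold $d^3r$ (Corollary~\ref{cor:threshold}).

\item \textbf{The same threshold with independent pixels.} In the original model with small noise level $\sigma$, computing the required initial estimate from $O(dr)$ rounds takes $\Theta(d^3r\log(1/\sigma))$ bits (Theorem~\ref{thm:iso}). Storing all observations at the noise precision is therefore optimal up to a constant factor.
\end{itemize}

\begin{table}[t]
\centering
\caption{Rounds needed with correlated Gaussian contexts, up to logarithmic factors.}\label{tab:rates}
\renewcommand{\arraystretch}{1.2}
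\begin{tabular}{l|c|l}
\hline
What fits in memory & Bits & Rounds\\ \hline
Low-rank factors & $dr$ & at least $d^2$\\
A few $d\times d$ matrices (fully online) & $d^2$ & at least $\min\{d^2,\,d^{3/2}r\}$\\
A Hessian in the intrinsic dimension & $(dr)^2$ & at least $\max\{d^{3/2},\,d^{4/3}r^{2/3}\}$\\
A fraction $d^{-\gamma}$ of the data & $d^{3-\gamma}r$ & at least $\min\{d^2,\,d^{1+\gamma/3}r\}$\\
All of the data & $d^3r$ & $dr$ suffice\\ \hline
\end{tabular}
\end{table}

\subsection{Related Literature}

Three lines of work bear on our results.

\textbf{Online Inference in Contextual Bandits.} \citet{chen2021} and \citet{shen2026} study inference from stochastic gradient iterates in online decision-making. \citet{han2022} treat low-rank parameters and \citet{duan2024} treat sparse ones. These papers construct procedures. We ask what no procedure with a given amount of storage can do.

\textbf{Memory-Sample Tradeoffs.} Over finite fields, \citet{raz2017} and \citet{garg2018} show that learning can require memory proportional to the length of a sample times the length of the parameter. For real regression in dimension $m$, \citet{sharan2019} show that $m^2/4$ bits force $\Omega(m\log\log(1/\delta))$ samples for very small error $\delta$. \citet{openai2026} improve this to $\Omega(m\log(1/\delta))$ for $O(m^2)$ bits. Vector regression with $m=dr$ embeds in \eqref{eq:model} by revealing the row space. No bound obtained in this way can reach beyond $\tilde O((dr)^2)$ bits, where least squares fits in memory. Further lower bounds concern tensor PCA and non-Gaussian component analysis \citep{dudeja2024,anon2027} and sparse planted structures \citep{garg2026}. To our knowledge, ours are the first lower bounds for low-rank regression on an i.i.d.\ stream that hold between $(dr)^2$ and $d^3r$ bits.

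We borrow several tools from this literature. Truncating a computation once it knows too much, and using convexity when states merge, come from \citet{raz2017}. The accounting of information about each sample given the preceding state follows \citet{braverman2020} and \citet{brown2022}. The use of high moments of random projections in Theorem~\ref{thm:iso} follows \citet{sharan2019}.

\textbf{Negative Spikes and Low-Degree Hardness.} \citet{buhai2024} and \citet{kelner2024} encode a negatively spiked covariance as a sparse regression with unknown design. We use this encoding with a low-rank spike. Their conclusions concern running time, and rest on hardness conjectures or on restricted classes of algorithms. The overlap moments that we track are those of the low-degree analysis of \citet{bandeira2020}, and our cutoff at large overlaps is in the spirit of the Franz--Parisi criterion of \citet{bandeira2022}. The new step is a proof that limited memory enforces such a cutoff on every algorithm.

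\subsection{Notations and Organization}

We write $\ip{A}{B}=\tr(A^\top B)$, with Frobenius norm $\|A\|_\F$ and operator norm $\|A\|$, and we set $p=dr$. The symbols $c,C$ denote positive absolute constants that may change from line to line, and $d$ is always larger than an absolute constant. The notations $\tilde O$ and $\tilde\Omega$ hide powers of $\log d$. Logarithms, relative entropy $\KL$ and mutual information $I(\cdot\,;\cdot)$ use base $e$.

Section~\ref{sec:memory} defines online procedures and states the main theorem. Section~\ref{sec:inference} derives its consequences for inference. Section~\ref{sec:iso} treats independent pixels. Appendix~\ref{app:main} proves the theorems, and Appendix~\ref{app:tech} proves the lemmas.

\section{Online Decision Making with Limited Memory}\label{sec:memory}

We first define the procedures and the environments, and record what stored data achieve. We then state the lower bound and explain its proof.

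\subsection{Online Procedures}

\begin{definition}\label{def:proc}
An $S$-bit procedure, with $S\ge1$, has a random seed $\omega$ independent of the environment and states $s_t\in\{0,1\}^S$, where $s_0$ is fixed. In round $t$ it acts and updates by
\[
a_t=\pi_t(s_{t-1},X_t,\omega),\qquad s_t=F_t(s_{t-1},X_t,a_t,y_t,\omega).
\]
Its output after $n$ rounds is a function of $(s_n,\omega)$. All of these maps are arbitrary measurable functions.
\end{definition}

Only the information carried between rounds is charged. Randomness, running time and working space within a round are free, and the procedure chooses its own policy. Observations used for initialization count among the $n$ rounds. The recursions of \citet{han2022}, run with polylogarithmically many bits per number, have $S=\tilde O(d^2)$.

\begin{assumption}\label{ass:class}
In model \eqref{eq:model}:
\begin{enumerate}[label=(\roman*)]
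\item The contexts are i.i.d.\ with $\vc X_t\sim\mathcal N(0,\Sigma)$, where $\Sigma$ is unknown and $d^{-1}I\preceq\Sigma\preceq I$.
\item Given the past and $(X_t,a_t)$, the noise $\xi_t$ is $\mathcal N(0,1/2)$.
\item Each $M_i$ has rank at most $r$, and $\|M_i\|_\Sigma^2:=\bE\ip{M_i}{X_t}^2\le1$.
\end{enumerate}
\end{assumption}

The main difference from \citet{han2022} is that pixels may be correlated. A procedure that keeps its data is not affected by this, as the following standard bound shows.

\begin{theorem}\label{thm:upper}
For $\varepsilon\in[1/d,1]$ there is a procedure with $n\le C\varepsilon^{-2}dr\log d$ rounds and $S\le C\varepsilon^{-2}d^3r\log^2d$ bits with the following property. Under Assumption~\ref{ass:class}, with probability at least $1-1/d$, it outputs estimates with $\|\widehat M_i-M_i\|_\Sigma\le\varepsilon$ for $i=0,1$, a policy of value at least $V^*-2\varepsilon$, and an estimate with $|\widehat V-V^*|\le3\varepsilon$.
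\end{theorem}

\subsection{The Lower Bound}

Let $U,V$ be independent and uniform among $d\times r$ matrices with orthonormal columns. Let $\mu$ be the law of $\theta=UV^\top/\sqrt r$, so that $\|\theta\|_\F=1$. For a sign $\varsigma\in\{-1,1\}$, the environment $(\theta,\varsigma)$ has noise variance $1/2$ and
\begin{equation}\label{eq:hard}
\Sigma=I-\Big(1-\frac1d\Big)\vc\theta\,(\vc\theta)^\top,\qquad M_1=\sqrt{\frac{d-1}{2}}\;\theta,\qquad M_0=\varsigma M_1 .
\end{equation}
It satisfies Assumption~\ref{ass:class}. The nonzero singular values of $M_i$ are equal, and the signal accounts for about half of the reward variance. If $\varsigma=1$, the action is irrelevant and $V^*=0$. If $\varsigma=-1$, then $V^*=\sqrt{(1-1/d)/\pi}>1/2$.

We compare these environments with \emph{pure noise}, in which all pixels and rewards are independent $\mathcal N(0,1)$ variables whatever the actions are. Define
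\begin{equation}\label{eq:nstar}
n^\star(S)=\min\bigg\{d^2,\ dr\cdot\max\Big\{\Big(\frac{d^3}{S}\Big)^{1/2},\Big(\frac{d^3r}{S}\Big)^{1/3}\Big\}\bigg\}.
\end{equation}

\begin{theorem}\label{thm:main}
There are absolute constants $c,C$ such that the following holds. Let
\[
dr\le n\le c\,n^\star(S)/\log^2d .
\]
Fix an $S$-bit procedure, a sign $\varsigma$, and a set $\Theta$ with $\mu(\Theta)\ge1/2$. Draw $\theta$ from $\mu(\cdot\mid\Theta)$ and run the procedure in the environment $(\theta,\varsigma)$. Then the total variation distance between the law of $(s_n,\omega)$ and its law under pure noise is at most
\[
\varepsilon_n:=C\sqrt n/d .
\]
\end{theorem}

Since $n^\star\le d^2$, we always have $\varepsilon_n=O(1/\log d)$. The condition $n\ge dr$ is harmless, because a procedure may ignore later rounds. By Theorem~\ref{thm:upper}, the first $\tilde O(dr)$ observations already determine $M_1$ to small relative error in Frobenius norm. Theorem~\ref{thm:main} says that a procedure with less memory can watch polynomially many more observations without detecting that there is any signal.

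\begin{remark}
We do not claim that the exponents in \eqref{eq:nstar} are optimal. It is open whether $\tilde\Omega(d^2)$ rounds are needed for all $S\le d^{3-\gamma}r$. The procedure in Theorem~\ref{thm:upper} uses exhaustive search, so the comparison concerns memory and not running time. The theorems of \citet{han2022}, which assume $\Sigma=I$ and a given initial estimate, are not contradicted.
\end{remark}

\subsection{Explanation of the Proof}

In the environment \eqref{eq:hard}, an observation is a Gaussian vector with unit variance in all directions but one. In the hidden direction $w$ its variance is $1/(2d)$. We track two quantities. One is the log-likelihood ratio of the memory against pure noise, evaluated at the true $w$. The other is the overlap $\ip{w}{w'}$ of two \emph{replicas}, meaning independent draws from the posterior. Each quantity controls the other.

First, small overlaps force a small likelihood ratio. Suppose overlaps are of order $1/d$, as they are under the prior. Then $k\ll d^2$ replicas are nearly orthogonal and impose nearly independent constraints on an observation. The memory cannot tell which replica is the truth, so it must spend about $k$ bits for each bit of evidence about $w$. Allowing for imperfect orthogonality, the log-likelihood ratio is at most about $S/k+nk/d^2$. The best $k$ gives $L\approx\sqrt{nS}/d$.

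Second, a small likelihood ratio forces small overlaps. One observation increases the $2j$-th overlap moment by at most a combination of higher moments, and forgetting can only decrease it. A likelihood ratio below $e^L$ bounds one very high moment directly, and this closes the recursion.

To avoid circularity we condition on the first time that a likelihood ratio exceeds $e^L$. The second statement controls overlaps up to that time. The first then shows that such a time is unlikely to occur. Memory is charged once for the whole stream, and not once per round, which is why $S$ may far exceed the size of one observation.

\section{Inference for Parameters and for the Optimal Policy Value}\label{sec:inference}

We now apply Theorem~\ref{thm:main} to the tasks of Section~\ref{sec:intro}. Call a confidence interval \emph{valid} if it covers its target with probability at least $1-\alpha$ in every environment satisfying Assumption~\ref{ass:class}.

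\begin{corollary}\label{cor:inference}
Let $n$ and $\varepsilon_n$ be as in Theorem~\ref{thm:main}, and draw $\theta\sim\mu$. Every $S$-bit procedure satisfies the following.
\begin{enumerate}[label=(\roman*)]
\item If $\varsigma=-1$, its regret $nV^*-\bE\sum_{t\le n}y_t$ is at least $n(V^*-4\sqrt{\varepsilon_n})$.
\item For any fixed $T$, a valid interval for $\ip{M_1}{T}$ excludes zero with probability at most $2\alpha+4\varepsilon_n$.
\item A valid interval for $V^*$ contains all of $[0,1/2]$ with probability at least $1-2\alpha-2\varepsilon_n$.
\end{enumerate}
\end{corollary}

Choosing actions by a fair coin has regret $nV^*$, so part (i) leaves almost no room for learning. Part (ii) holds even if the whole procedure is designed for the one matrix $T$. Part (iii) shows that the procedure cannot tell whether the choice of action matters at all. Comparing with Theorem~\ref{thm:upper} locates the memory threshold.

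\begin{corollary}\label{cor:threshold}
Fix $\gamma\in(0,1)$, let $r\le d^{1-\gamma}$, and let $d$ be large in terms of $\gamma$. Consider estimating $V^*$ to within $1/4$, with probability at least $2/3$, in every environment satisfying Assumption~\ref{ass:class}. With $Cd^3r\log^2d$ bits, $Cdr\log d$ rounds suffice. With $d^{3-\gamma}r$ bits, at least $c\,d^{1+\gamma/3}r/\log^2d$ rounds are necessary.
\end{corollary}

In short, a sample size of $d^{1+o(1)}r$ is attainable if and only if the memory is at least $d^{3-o(1)}r$.

\section{Contexts with Independent Entries}\label{sec:iso}

We return to the design of \citet{han2022}, in which $\Sigma=I$, and take noise $\mathcal N(0,\sigma^2)$. Their Assumption~2 asks for an initial estimate within $C\sigma$ of the truth in Frobenius norm. Offline, a convex program supplies one from $O(dr)$ observations \citep{candes2011}. We show that this step cannot be made online at the same sample size. Let $\cM$ be the set of rank-$r$ matrices with condition number at most $9$ and Frobenius norm in $[1/4,9/4]$.

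\begin{theorem}\label{thm:iso}
Let $\Sigma=I$, $0<\sigma\le1$, $r\le d/16$ and $M_1=-M_0=M$.
\begin{enumerate}[label=(\roman*)]
\item Suppose that after $n$ rounds an $S$-bit procedure has $\bP(\|\widehat M-M\|_\F\le\delta)\ge1/2$ for every $M\in\cM$. Then
\[
\log\frac1\delta\le C\,e^{Cn/(dr)}\Big(1+\frac{S}{d^3r}\Big).
\]
\item Some procedure with $n\le Cdr$ and $S\le Cd^3r\log(d/\sigma)$ meets this requirement with $\delta=C\sigma$.
\end{enumerate}
\end{theorem}

Fix a sufficiently large constant $A$, and let $\sigma\le1/d$ with $d$ large. The two parts show that the least memory with which $Adr$ rounds give error $A\sigma$ is of exact order $d^3r\log(1/\sigma)$. Part (i) also shows that a fully online procedure has, after $Adr$ rounds, an error bounded below by a constant depending only on $A$. This holds however small $\sigma$ is, while the offline error is proportional to $\sigma$.

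\appendix

\section{Proof of Main Theorems}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pfmain}

It suffices to prove the bound for each value of the seed, so we treat the procedure as deterministic.

We first remove the actions. Let $x_t=(\vc X_t,\tilde y_t)$, where $\tilde y_t=\ip{M_1}{X_t}+\tilde\xi_t$ with independent $\tilde\xi_t\sim\mathcal N(0,1/2)$. By symmetry of the noise, giving the procedure the reward $y_t=\varsigma^{1-a_t}\tilde y_t$ reproduces the environment $(\theta,\varsigma)$. If instead $x_t$ is standard Gaussian, the same rule reproduces pure noise. In both cases $s_t$ is the same fixed function of $(s_{t-1},x_t)$. Put
\[
\eta=\frac1{2d},\qquad\beta=1-\eta,\qquad w=\frac{(\sqrt{2d-2}\,\vc\theta,\,-1)}{\sqrt{2d-1}} .
\]
Then $w$ is a unit vector, and we write $\mu$ for its law as well. We have $\operatorname{Var}\tilde y_t=1-\eta$ and $\bE[\tilde y_tX_t]=\eta\sqrt{2d-2}\,\theta$. Comparing covariances shows that the $x_t$ are i.i.d.\ with law $P_w=\mathcal N(0,I-\beta ww^\top)$. The density of $P_w$ with respect to $P_0=\mathcal N(0,I)$ is
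\[
\ell_w(x)=\eta^{-1/2}\exp\Big(-\frac{\beta}{2\eta}\ip wx^2\Big)\le\sqrt{2d}.
\]
Let $\bE_0$ denote expectation when the $x_t$ are i.i.d.\ from $P_0$. Let $\bP$ be the joint law in which $w\sim\mu$ and the $x_t$ are i.i.d.\ from $P_w$. Write $R=\ip{w}{w'}$. For a law $Q$ we abbreviate
\[
\KL_Q(x\mid Y\,\|\,P)=\bE_Q\,\KL\big(Q(x\in\cdot\mid Y)\,\|\,P\big),
\]
where $P$ may depend on $Y$.

The first lemma says that small likelihood ratios force small overlaps. It has no memory constraint.

\begin{lemma}\label{lem:hier}
There are absolute constants $c_0,C$ such that the following holds. Let $L\ge\log d$ and
\[
J=\big\lceil r^2+\min\{L,L^2/d\}+20\log d\big\rceil,\qquad p\le n\le c_0p^2/J .
\]
Let $z_0$ be constant, and let $z_t$ be a function of $(z_{t-1},x_t)$ with values in a standard Borel space. Let $\cG_0\supseteq\cG_1\supseteq\cdots$ be events such that $\cG_0$ is certain, $\cG_t$ is determined by $(w,x_1,\dots,x_t)$, and
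\[
q_t(z_t,w):=\bE_0\Big[\prod_{i\le t}\ell_w(x_i)\Bigm|z_t\Big]\le\sqrt{2d}\,e^{2L}\quad\text{on }\cG_t .
\]
For a probability density $g_0\le2$ with respect to $\mu$, define for $t\ge1$
\[
g_t(z_t,w)=g_0(w)\,\bE_0\Big[\mathbf 1_{\cG_{t-1}}\prod_{i\le t}\ell_w(x_i)\Bigm|z_t\Big],
\]
and for $t\ge0$ define $m_j(t)=\bE_0\iint g_t(z_t,w)g_t(z_t,w')R^{2j}\,d\mu(w)\,d\mu(w')$. Then for all $t\le n$,
\[
m_0(t)\le1+Cn/d^2,\qquad m_j(t)\le(Cj/d)^{2j}\quad\text{for }1\le j\le\lceil\log d\rceil .
\]
\end{lemma}

The second lemma is the inequality for replicas.

\begin{lemma}\label{lem:replica}
Let $Q$ be any joint law of a unit vector $w$ and an observation $x$ with $A:=\KL_Q(x\mid w\,\|\,P_w)<\infty$. Let $A^0=\KL(Q(x\in\cdot)\,\|\,P_0)$. Draw $x$ from $Q$, and then draw $w^1,w^2$ independently from $Q(w\in\cdot\mid x)$. Then for every integer $k\ge2$,
\[
A^0-A\le\frac{A}{k-1}+\frac k2\log(2d)\,\bE\ip{w^1}{w^2}^2 .
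\]
\end{lemma}

\paragraph{Step 1: The truncation.} For times $0\le u\le v\le n$, let $P_w(s_v\mid s_u)$ be the probability of moving from the state $s_u$ at time $u$ to the state $s_v$ at time $v$ when the observations have law $P_w$. Define $P_0(s_v\mid s_u)$ in the same way. Since $P_w$ and $P_0$ are equivalent,
\[
\Lambda_{u,v}=\log\frac{P_w(s_v\mid s_u)}{P_0(s_v\mid s_u)}
\]
is almost surely finite. With an absolute constant $C_1\ge1$ to be fixed in Step 4, put
\[
L=C_1(L_1+\log d),\qquad L_1=\frac{\sqrt{nS\log^3d}}{d},\qquad \cG_t=\{\Lambda_{u,v}\le L\text{ for all }u\le v\le t\}.
\]

We check the condition $nJ\le c_0p^2$ of Lemma~\ref{lem:hier}. From $n\le cd^2/\log^2d$ we get $n(r^2+\log d)\le2cp^2$. If $n\le cp(d^3/S)^{1/2}/\log^2d$, then $nL_1^2/d\le c^2p^2$. If $n\le cp(d^3r/S)^{1/3}/\log^2d$, then $nL_1\le c^{3/2}p^2$. One of these two cases holds, and
\[
J\le CC_1^2\big(r^2+\log d+\min\{L_1,L_1^2/d\}\big).
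\]
So the condition holds once $c$ is small in terms of $C_1$.

We claim that
\begin{equation}\label{eq:claim}
\bP(\cG_n^c)\le d^{-2}.
\end{equation}
The event $\cG_n^c$ is the union of at most $n^2\le d^4$ events of the form $\cE=\cG_{v-1}\cap\{\Lambda_{u,v}>L\}$ with $u<v$. Suppose that one of them has $\bP(\cE)>d^{-6}$. Let $Q=\bP(\cdot\mid\cE)$, so that
\[
K:=\KL(Q\,\|\,\bP)\le6\log d,\qquad\bE_Q\Lambda_{u,v}>L .
\]
Steps 2--4 derive a contradiction.

\paragraph{Step 2: Decomposing the likelihood ratio.} For $u<t\le v$ define
\[
A_t=\KL_Q(x_t\mid w,s_{t-1},s_v\,\|\,P_w),\qquad A_t^0=\KL_Q(x_t\mid s_{t-1},s_v\,\|\,P_0).
\]
By convexity, $A_t$ can only increase if $s_{t-1}$ is replaced by $(x_1,\dots,x_{t-1})$ in the conditioning. The chain rule then gives
\begin{equation}\label{eq:cost}
\sum_tA_t\le\KL_Q(x_{1:v}\mid w,s_v\,\|\,P_w^{\otimes v})=\KL_Q(x_{1:v}\mid w\,\|\,P_w^{\otimes v})+I_Q(x_{1:v};s_v\mid w)\le K+S .
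\end{equation}
This is the only use of the memory bound. Next put
\[
\zeta_t^w=\log\frac{P_w(s_v\mid s_t)}{P_w(s_v\mid s_{t-1})},\qquad\zeta_t^0=\log\frac{P_0(s_v\mid s_t)}{P_0(s_v\mid s_{t-1})} .
\]
These telescope to $\Lambda_{u,v}=\sum_{t=u+1}^v(\zeta_t^0-\zeta_t^w)$.

By Bayes' rule, $e^{\zeta_t^0}$ is the density, with respect to $P_0$, of the pure-noise law of $x_t$ given $(s_{t-1},s_v)$. Nonnegativity of relative entropy gives $\bE_Q\zeta_t^0\le A_t^0$. Likewise $e^{\zeta_t^w}$ is the density of $\bP(x_t\in\cdot\mid w,s_{t-1},s_v)$ with respect to $P_w$. Hence $\bE_Q\zeta_t^w=A_t-K_t$, where
\[
K_t=\KL_Q\big(x_t\mid w,s_{t-1},s_v\,\big\|\,\bP(x_t\in\cdot\mid w,s_{t-1},s_v)\big).
\]
Under $\bP$, the law of $x_t$ given $(w,s_v,x_1,\dots,x_{t-1})$ depends on the earlier observations only through $s_{t-1}$. Convexity and the chain rule, applied in the order $w,s_v,x_1,x_2,\dots$, therefore give $\sum_tK_t\le K$. We conclude that
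\begin{equation}\label{eq:tele}
\bE_Q\Lambda_{u,v}\le K+\sum_{t=u+1}^v(A_t^0-A_t).
\end{equation}

\paragraph{Step 3: Overlaps under $Q$.} Fix $t\in(u,v]$. Let $w^1,w^2$ be independent draws from the $Q$-law of $w$ given $(s_{t-1},x_t,s_v)$. We show that
\begin{equation}\label{eq:overlap}
\bE_Q\ip{w^1}{w^2}^2\le C\log^2d/d^2 .
\end{equation}
Take $z_i=s_i$ for $i<t$, and $z_i=(s_{t-1},x_t,s_i)$ for $i\ge t$. Then $z_i$ is a function of $(z_{i-1},x_i)$. By the Markov property, its likelihood ratio $q_i$ equals $e^{\Lambda_{0,i}}$ for $i<t$ and $e^{\Lambda_{0,t-1}}\ell_w(x_t)e^{\Lambda_{t,i}}$ for $i\ge t$. On $\cG_i$ it is at most $\sqrt{2d}\,e^{2L}$, so Lemma~\ref{lem:hier} applies with $g_0=1$.

Let $f(z_v,w)$ be the $Q$-density of $(z_v,w)$ with respect to the product of the pure-noise law of $z_v$ and $\mu$. Since $\cE\subseteq\cG_{v-1}$, we have $f\le d^6g_v$. Put $Z=\int f\,d\mu$. This is the $Q$-density of $z_v$, so $Q(Z<d^{-2})\le d^{-2}$. With $j=\lceil\log d\rceil$,
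\begin{align*}
\bE_Q\big[\ip{w^1}{w^2}^{2j}\mathbf 1\{Z\ge d^{-2}\}\big]
&=\bE_0\Big[\frac{\mathbf 1\{Z\ge d^{-2}\}}{Z}\iint f(z_v,w)f(z_v,w')R^{2j}\,d\mu\,d\mu\Big]\\
&\le d^{14}m_j(v)\le d^{14}(Cj/d)^{2j}.
\end{align*}
Jensen's inequality and $d^{14/j}\le e^{14}$ now give \eqref{eq:overlap}.

\paragraph{Step 4: The contradiction.} Apply Lemma~\ref{lem:replica} to $(w,x_t)$ conditionally on $(s_{t-1},s_v)$, and average. Its replicas are those of Step 3. Summing over $t$ and using \eqref{eq:cost}--\eqref{eq:overlap}, we obtain
\[
L<K+\frac{K+S}{k-1}+k\rho,\qquad\rho=\frac{Cn\log^3d}{d^2}\le C\log d .
\]
Choosing $k=1+\lceil\sqrt{S/\rho}\,\rceil$ gives
\[
L<2K+2\rho+2\sqrt{S\rho}\le C_2(L_1+\log d).
\]
The constant $C_2$ does not depend on $C_1$, because the constants in Lemma~\ref{lem:hier} do not depend on $L$. Taking $C_1=\max\{C_2,1\}$ is a contradiction, and \eqref{eq:claim} follows.

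\paragraph{Step 5: Total variation.} Apply Lemma~\ref{lem:hier} with $z_t=s_t$ and $g_0=\mathbf 1_\Theta/\mu(\Theta)$. Under the prior $\mu(\cdot\mid\Theta)$, the event $\cG_{n-1}^c$ has some probability $\delta\le2d^{-2}$, by \eqref{eq:claim}. The law of $s_n$ restricted to $\cG_{n-1}$ has density $Z_n=\int g_n\,d\mu$ with respect to its pure-noise law. Thus $\bE_0Z_n=1-\delta$ and
\[
\bE_0(Z_n-1)^2=m_0(n)-1+2\delta\le Cn/d^2 .
\]
The total variation distance is at most $\delta+\bE_0|Z_n-1|\le C\sqrt n/d$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Assumption~\ref{ass:class} gives $\|M_i\|_\F\le\sqrt d$. The matrices of rank at most $r$ and unit Frobenius norm have an $\epsilon$-net of size at most $(9/\epsilon)^{(2d+1)r}$ \citep[Lemma~3.1]{candes2011}. Adding a grid for the norm, those with norm at most $\sqrt d$ have a $d^{-2}$-net $\mathcal N$ with $\log|\mathcal N|\le Cp\log d$.

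Play each arm $m=\lceil C\varepsilon^{-2}p\log d\rceil$ times. Store all pixels and rewards, clipped to $[-d,d]$ and rounded to multiples of $d^{-10}$. This takes $Cmd^2\log d$ bits, and clipping occurs with probability $o(1/d)$. Let $\widehat M_i$ minimize over $\mathcal N$ the mean squared residual on the stored data of arm $i$. Rounding changes each such mean by at most $Cd^{-6}$.

For $M\in\mathcal N$, the variables $b_t=\ip{M-M_i}{X_t}$ are i.i.d.\ $\mathcal N(0,\tau^2)$ with $\tau=\|M-M_i\|_\Sigma$. The excess empirical loss of $M$ is $m^{-1}\sum(b_t^2-2b_t\xi_t)$. By chi-square and Gaussian tail bounds and a union bound, with probability $1-o(1/d)$ every $M\in\mathcal N$ satisfies
\[
\frac{\tau^2}2\le\frac1m\sum b_t^2\le2\tau^2,\qquad\Big|\frac1m\sum b_t\xi_t\Big|\le C\tau\sqrt{\frac{p\log d}{m}} .
\]
Comparing $\widehat M_i$ with the net point closest to $M_i$ gives $\|\widehat M_i-M_i\|_\Sigma^2\le C(p\log d/m+d^{-4})\le\varepsilon^2$.

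The policy that maximizes $\ip{\widehat M_i}{X}$ loses at most $\sum_i\bE|\ip{\widehat M_i-M_i}{X}|\le2\varepsilon$ in value. Run it for $m$ more rounds, and let $\widehat V$ be the mean of the rounded rewards. The rewards are conditionally i.i.d.\ and sub-Gaussian with an absolute constant. So $\widehat V$ is within $\varepsilon$ of the value of the policy with probability $1-o(1/d)$. \qed

\subsection{Proof of Corollaries~\ref{cor:inference} and~\ref{cor:threshold}}

For (i), fix $t\le n$ and $h\in\bR$. Modify the procedure so that from round $t$ on its state is the single bit $\mathbf 1\{y_t>h\}$. Theorem~\ref{thm:main} gives $|\bP(y_t>h)-\bP(N>h)|\le\varepsilon_n$, where $N$ is standard normal. Both variables have second moment at most one, so the difference is also at most $h^{-2}$. Integrating over $h$ gives $\bE y_t\le4\sqrt{\varepsilon_n}$.

For (ii), the set $\Theta=\{\ip\theta T\le0\}$ has $\mu(\Theta)\ge1/2$ by symmetry. Under $\mu(\cdot\mid\Theta)$, a valid interval lies in $(0,\infty)$ with probability at most $\alpha$. Two applications of Theorem~\ref{thm:main} bound the same probability under $\mu$ by $\alpha+2\varepsilon_n$. The half-line $(-\infty,0)$ is handled in the same way.

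For (iii), the laws of the output under $\varsigma=1$ and $\varsigma=-1$ are within $2\varepsilon_n$ of each other, because both are close to the pure-noise law. So in either case the interval contains both $0$ and $\sqrt{(1-1/d)/\pi}$ with probability at least $1-2\alpha-2\varepsilon_n$.

The first claim of Corollary~\ref{cor:threshold} is Theorem~\ref{thm:upper} with $\varepsilon=1/12$. For the second, $n^\star(S)\ge d^{1+\gamma/3}r$. An estimator with the stated accuracy separates the two laws by at least $1/3$ in total variation, whereas $2\varepsilon_n<1/3$. \qed

\subsection{Proof of Theorem~\ref{thm:iso}}

Let $\nu$ be the law of $M=GH^\top/(d\sqrt r)$, where $G,H$ are independent standard Gaussian $d\times r$ matrices. Since $r\le d/16$, all singular values of $G/\sqrt d$ and $H/\sqrt d$ lie in $[1/2,3/2]$ with probability at least $1-4e^{-d/32}$. In that case $M\in\cM$.

The key fact is that $M$, which has only about $2dr$ degrees of freedom, avoids every subspace of dimension as large as $d^2/16$.

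\begin{lemma}\label{lem:evasive}
For every subspace $\cL\subset\bR^{d\times d}$ of dimension at most $d^2/16$ and every $\delta\in(0,1)$,
\[
\nu\{\dist(M,\cL)\le\delta\}\le e^{Cp}\delta^{p/64}.
\]
\end{lemma}

Put $k=\lfloor d^2/16\rfloor$ and $m=\lfloor p/256\rfloor$. Integrating this tail bound gives
\begin{equation}\label{eq:negmom}
\int\dist(M,\cL)^{-2m}\,d\nu\le e^{Cp}\qquad\text{whenever }\dim\cL\le k .
\end{equation}

\paragraph{Step 1: Blocks.} To prove (i), assume $\delta<1$. As in Appendix~\ref{sec:pfmain}, the procedure may be run on an i.i.d.\ stream with $y_t=\ip M{X_t}+\xi_t$. Draw $M\sim\nu$, and fix a seed for which the event $\{M\in\cM,\ \|\widehat M-M\|_\F\le\delta\}$ has probability at least $0.4$. Split the stream into $b=\lceil n/m\rceil$ blocks of $m$ rounds, padding the last block.

Let $\mathcal Y\subset\bR^m$ be the ball of squared radius $28(m+b)$. Its volume $|\mathcal Y|$ is at most $e^{C(m+b)}$. If $M\in\cM$, each reward has variance at most $7$. A chi-square bound shows that all $b$ reward vectors then lie in $\mathcal Y$, except with probability at most $e^{-m/2}$.

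\paragraph{Step 2: One block.} Let $f\ge0$ with $\|f\|_{L^2(\nu)}=1$, and let $\varphi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density. Define
\[
\Psi(X_{1:m},y)=\int f(M)\prod_{t\le m}\varphi_\sigma(y_t-\ip M{X_t})\,d\nu(M).
\]
For matrices $M^1,\dots,M^k$ with Gram matrix $\Gamma$, the quantity $\bE\prod_j\varphi_\sigma(y_t-\ip{M^j}{X_t})$ is a value of the $\mathcal N(0,\Gamma+\sigma^2I)$ density. It is therefore at most
\[
(\det\Gamma)^{-1/2}=\prod_{j\le k}\dist\big(M^j,\operatorname{span}(M^1,\dots,M^{j-1})\big)^{-1}.
\]
Expand $\Psi^k$ and integrate out $M^k,\dots,M^1$ in turn, using Cauchy--Schwarz and \eqref{eq:negmom}. This gives $\bE\Psi(X_{1:m},y)^k\le e^{Cpk}$ for each fixed $y$.

Fix a block and an initial state $s$. Let $E_{s'}$ be the set of block data with $y\in\mathcal Y$ that lead from $s$ to $s'$, and let $\psi_{s,s'}(M)$ be its probability given $M$. Let $\tau$ be the product of the Gaussian law of $X_{1:m}$ and Lebesgue measure on $\mathcal Y$. By H\"older's inequality,
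\[
\int f\psi_{s,s'}\,d\nu=\int_{E_{s'}}\Psi\,d\tau\le e^{Cp}\,|\mathcal Y|^{1/k}\,\tau(E_{s'})^{1-1/k}.
\]
Take the supremum over $f$, and sum over the at most $2^S$ disjoint sets $E_{s'}$. By concavity,
\[
\sum_{s'}\|\psi_{s,s'}\|_{L^2(\nu)}\le e^{Cp}\,|\mathcal Y|\,2^{S/k}\le e^{\kappa},\qquad\kappa:=C(p+b+S/d^2).
\]
Define $\pi(s,s')=e^{-\kappa}\|\psi_{s,s'}\|_{L^2(\nu)}$, and omit the transitions for which it vanishes. Then
\begin{equation}\label{eq:block}
\sum_{s'}\pi(s,s')\le1,\qquad\sum_{s'}\int\frac{\psi_{s,s'}^2}{\pi(s,s')}\,d\nu\le e^{2\kappa}.
\end{equation}

\paragraph{Step 3: Iteration.} Along a path of states at the block boundaries, let $\psi_j$ and $\pi_j$ be these quantities for block $j$, and put $\Lambda_j=\sum_{i\le j}\log(\psi_i/\pi_i)$. On the event that all reward vectors lie in $\mathcal Y$, the joint law of $M$ and the path is $\prod_j\psi_j\,d\nu$. Set $z=2\kappa+p+b$, $h_0=0$ and $h_j=2h_{j-1}+z$.

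If $j$ is the first index with $\Lambda_j>h_j$, then $\prod_{i<j}\psi_i\le e^{h_{j-1}}\prod_{i<j}\pi_i$ and $\psi_j/\pi_j>e^{h_{j-1}+z}$. By \eqref{eq:block} and Markov's inequality, this has mass at most $e^{2\kappa-z}=e^{-p-b}$. The total over $j$ is at most $e^{-p}$.

If there is no such index, then $\prod_j\psi_j\le e^{h_b}\prod_j\pi_j$. The weights $\prod_j\pi_j$ do not depend on $M$ and sum to at most one, and the path determines $\widehat M$. Lemma~\ref{lem:evasive} with $\cL=\operatorname{span}(\widehat M)$ therefore gives
\[
0.4\le e^{-m/2}+e^{-p}+e^{h_b+Cp}\delta^{p/64}.
\]
Since $h_b\le2^bz$ and $b\le1+Cn/p$, part (i) follows.

\paragraph{Step 4: The upper bound.} Play arm $1$ for $n=\lceil Cp\rceil$ rounds. Store the data clipped to $[-d,d]$ and rounded to multiples of $\sigma d^{-3}$. Let $\widehat M$ minimize the stored residual sum of squares among matrices of rank at most $r$ and Frobenius norm at most $3$. With probability $1-o(1)$ nothing is clipped and $\sum\xi_t^2\le2n\sigma^2$. Rounding then changes each residual by at most $\sigma$, so $\sum_t\ip{\widehat M-M}{X_t}^2\le Cn\sigma^2$. By \citet[Theorem~2.3]{candes2011}, with probability $1-Ce^{-cn}$ every $\Delta$ of rank at most $2r$ satisfies $\sum_t\ip\Delta{X_t}^2\ge n\|\Delta\|_\F^2/2$. This proves (ii). \qed

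\section{Supporting Technical Results}\label{app:tech}

\subsection{A Gaussian Identity and the Proof of Lemma~\ref{lem:replica}}

Let $w^1,\dots,w^k$ be unit vectors with Gram matrix $\Gamma$. A Gaussian integral gives
\begin{equation}\label{eq:gauss}
\bE_0\prod_{j\le k}\ell_{w^j}(x)=\eta^{-k/2}\det\Big(I+\frac\beta\eta\Gamma\Big)^{-1/2}=\det\big(I+\beta(\Gamma-I)\big)^{-1/2}.
\end{equation}
The eigenvalues $\lambda$ of $\Gamma-I$ are at least $-1$ and sum to zero. Each satisfies
\[
\beta\lambda-\log(1+\beta\lambda)=\int_0^\beta\frac{h\lambda^2}{1+h\lambda}\,dh\le\lambda^2\int_0^\beta\frac{dh}{1-h}=\lambda^2\log(2d).
\]
Summing over the eigenvalues,
\begin{equation}\label{eq:logdet}
\log\bE_0\prod_{j\le k}\ell_{w^j}(x)\le\frac{\log(2d)}2\sum_{i\ne j}\ip{w^i}{w^j}^2 .
\end{equation}

We now prove Lemma~\ref{lem:replica}. Let $\bar\ell=\bE_Q\log\ell_w(x)$. It is finite, because $A<\infty$ implies $\bE_Q\ip wx^2<\infty$. Computing $\KL_Q(x\mid w\,\|\,P_0)$ in two ways gives $I(w;x)+A^0=A+\bar\ell$. So all terms are finite, and
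\[
A^0-A=\bar\ell-I(w;x).
\]
Draw $w^1,\dots,w^k$ independently from $Q(w\in\cdot\mid x)$. Each pair $(w^j,x)$ has law $Q$. Apply the Donsker--Varadhan inequality, conditionally on $w^{1:k}$, to the function $\sum_j\log\ell_{w^j}$. This gives
\[
k\bar\ell-\bE\log\bE_0\prod_j\ell_{w^j}\le\KL_Q(x\mid w^{1:k}\,\|\,P_0)=I(w^{1:k};x)+A^0\le kI(w;x)+A^0 .
\]
The last inequality holds because the $w^j$ are independent given $x$. With \eqref{eq:logdet},
\[
k(A^0-A)\le A^0+\frac{k(k-1)}2\log(2d)\,\bE\ip{w^1}{w^2}^2 .
\]
Subtract $A^0-A$ from both sides and divide by $k-1$. \qed

\subsection{Overlaps of Low-Rank Matrices}

The next lemma is the only part of the proof of Theorem~\ref{thm:main} that uses the matrix structure.

\begin{lemma}\label{lem:overlap}
Let $q\ge1$ and $L\ge1$.
\begin{enumerate}[label=(\roman*)]
\item $\|R\|_{L^q(\mu\otimes\mu)}\le C(\sqrt q/d+q/p)$.
\item If a probability measure $\mu'$ has density at most $e^L$ with respect to $\mu$, then
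\[
\|R\|_{L^q(\mu'\otimes\mu')}\le C\big(q+r^2+\min\{L,L^2/d\}\big)/p .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We have $|R|\le|\ip\theta{\theta'}|+1/d$ and $1/d\le r^2/p$. So it suffices to bound
\[
\ip\theta{\theta'}=\frac1r\ip{U'^\top U}{V'^\top V}.
\]
A standard Gaussian $d\times r$ matrix factors as $G=U(G^\top G)^{1/2}$, with $U$ uniform and independent of $G^\top G$. Hence $\bE[G\mid U]=\bar sU$, where $\bar s$ is the mean of a uniformly chosen singular value $s$ of $G$. Since $\bE s^2=d$ and $\bE s^4=d(d+r+1)\le3d^2$, H\"older's inequality gives $\bar s^2\ge d/3$. By Jensen's inequality, $\bE\Phi(\bar sU)\le\bE\Phi(G)$ for every convex $\Phi$.

For (i), fix $\theta'$ and apply this comparison to $U$ and to $V$. The $L^q$ norm of $\ip\theta{\theta'}$ is at most $3/p$ times that of a sum of $r^2$ independent products of two independent standard normals. By Bernstein's inequality, the latter norm is at most $C(r\sqrt q+q)$.

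For (ii), the comparison shows that for uniform $U$ and $0\preceq B\preceq I$,
\begin{equation}\label{eq:haar}
\bE\exp\Big(\frac d{12}\tr(U^\top BU)\Big)\le\det(I-B/2)^{-r/2}\le\exp\Big(\frac r2\tr B\Big).
\end{equation}
Regard $\mu'$ as a law of $(U,V)$. Both marginals have density at most $e^L$ with respect to the uniform law. Also $|\ip\theta{\theta'}|\le(\|U^\top U'\|_\F^2+\|V^\top V'\|_\F^2)/(2r)$. Put $\phi(U,U')=\exp(d\|U^\top U'\|_\F^2/1440)$. A variable $Y\ge0$ with $\bE e^Y\le e^h$ has $\|Y\|_q\le h+Cq$. So it suffices to show that
\begin{equation}\label{eq:phi}
\log\bE_{\mu'\otimes\mu'}\,\phi\le C\big(r^2+\min\{L,L^2/d\}\big).
\end{equation}
Applying \eqref{eq:haar} with $B=U'U'^\top$ bounds the left side by $L+r^2/2$. This settles the case $L\ge d$.

Let $L<d$ and $k=\lfloor d/\max\{L,r\}\rfloor\ge1$. We take $k$ copies of $U'$, as in dependent random choice \citep{fox2011}, and put $B=\sum_{j\le k}U_j'U_j'^\top$. Jensen's inequality and the density bound give
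\[
(\bE_{\mu'\otimes\mu'}\phi)^k\le e^L\,\bE_{U'_1,\dots,U'_k\sim\mu'}\,\bE_{U\text{ uniform}}\exp\Big(\frac d{1440}\tr(U^\top BU)\Big).
\]
On the event $\|B\|\le120$, the inner expectation is at most $e^{kr^2/2}$ by \eqref{eq:haar}.

For the complement, change the $U_j'$ to uniform at a cost $e^{kL}\le e^d$. For a fixed unit vector $z$, \eqref{eq:haar} then gives $\bE\exp(d\,z^\top Bz/12)\le e^{kr/2}\le e^{d/2}$. A $1/4$-net of the sphere yields
\[
\bP(\|B\|>120)\le9^de^{d/2}e^{-5d}\le e^{-2d}.
\]
When all factors are uniform, \eqref{eq:haar} also gives $\bE\prod_j\phi(U,U_j')^2\le e^{kr^2/2}$. By Cauchy--Schwarz, the complement contributes at most $e^d\cdot e^{-d}e^{kr^2/4}$ to the double expectation.

Hence $(\bE_{\mu'\otimes\mu'}\phi)^k\le2e^{L+kr^2/2}$. Since $(L+1)/k\le4L\max\{L,r\}/d\le4L^2/d+4r$, we obtain \eqref{eq:phi}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hier}}

\paragraph{Step 1: Two bounds on $g_t$.} Define $\bar g_t$ like $g_t$, with $\cG_t$ in place of $\cG_{t-1}$, and let $\bar g_0=g_0$. Then $\bar g_t\le g_t$. Since $q_t$ is a function of $(z_t,w)$, we also have
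\[
\bar g_t\le2q_t\mathbf 1\{q_t\le\sqrt{2d}\,e^{2L}\}\le2\sqrt{2d}\,e^{2L}.
\]
Conditioning first on $(z_{t-1},x_t)$ gives $g_t=\bE_0[\bar g_{t-1}\ell_w(x_t)\mid z_t]$. Therefore
\begin{equation}\label{eq:dom}
g_t\le\bE_0[g_{t-1}\ell_w(x_t)\mid z_t],\qquad g_t\le4de^{2L}\le e^{4L}.
\end{equation}

\paragraph{Step 2: The recursion.} The kernel $R^{2j}$ is nonnegative, so $m_j(t)$ can only increase when $g_t$ is replaced by the first bound in \eqref{eq:dom}. It is also positive semidefinite: $\iint g(w)g(w')R^{2j}\,d\mu\,d\mu=\|\int g(w)w^{\otimes2j}\,d\mu\|^2$, which is convex in $g$. So Jensen's inequality removes the conditioning on $z_t$:
\[
m_j(t)\le\bE_0\iint g_{t-1}(z_{t-1},w)\,g_{t-1}(z_{t-1},w')\,\ell_w(x_t)\ell_{w'}(x_t)\,R^{2j}\,d\mu\,d\mu .
\]
By \eqref{eq:gauss}, integrating out $x_t$ produces the factor $(1-\beta^2R^2)^{-1/2}=\sum_{i\ge0}\kappa_iR^{2i}$. Here $0\le\kappa_i\le1$ and $\sum_i\kappa_i=(1-\beta^2)^{-1/2}\le\sqrt{2d}$. Since $m_j$ is nonincreasing in $j$, for $j<J$ we get
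\begin{equation}\label{eq:rec}
m_j(t)\le\sum_{i=0}^{J-j-1}m_{j+i}(t-1)+\sqrt{2d}\;m_J(t-1).
\end{equation}

\paragraph{Step 3: The top moment.} Let $Z_t=\int g_t\,d\mu$. Then $(1+g_t)/(1+Z_t)$ is a probability density bounded by $e^{5L}$. Lemma~\ref{lem:overlap}(ii) with $q=2J$ gives
\[
m_J(t)\le\bE_0(1+Z_t)^2\,(CJ/p)^{2J}\le2\big(1+m_0(t)\big)(CJ/p)^{2J}.
\]

\paragraph{Step 4: Solving the recursion.} We use induction on $t$, assuming $m_0\le2$ at all earlier times. Note that $m_0(0)=1$. Up to time $t$, the last term in \eqref{eq:rec} is at most $\Delta:=6\sqrt{2d}\,(CJ/p)^{2J}$. Let $N_0(t)=1$, and $N_i(t)=\binom{t+i-1}{i}$ for $i\ge1$. Using $N_i(t)=\sum_{i'\le i}N_{i'}(t-1)$, iteration of \eqref{eq:rec} gives
\begin{equation}\label{eq:unroll}
m_j(t)\le m_j(0)+\sum_{i=1}^{J-j-1}N_i(t)\,m_{j+i}(0)+N_{J-j}(t)\,\Delta .
\end{equation}
The hypotheses imply $J\le n$, so $N_i(t)\le(2en/i)^i$ for $1\le i\le J$.

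Consider the sum in \eqref{eq:unroll}. Write $\|R\|_q$ for the norm under $\mu\otimes\mu$. Cauchy--Schwarz gives $m_{j+i}(0)\le4\|R\|_{4j}^{2j}\|R\|_{4i}^{2i}$, where a factor with exponent zero is one. By Lemma~\ref{lem:overlap}(i),
\[
N_i(t)\,\|R\|_{4i}^{2i}\le\rho_i^{\,i},\qquad\rho_i:=C\Big(\frac n{d^2}+\frac{ni}{p^2}\Big).
\]
Since $n/d^2=nr^2/p^2\le nJ/p^2\le c_0$, we have $\rho_i\le1/2$ for $i\le J$ when $c_0$ is small. Also $\rho_i\le Cin/d^2$, so $\sum_{1\le i\le J}\rho_i^{\,i}\le Cn/d^2$. The sum in \eqref{eq:unroll} is therefore at most $C(n/d^2)\|R\|_{4j}^{2j}$, and $\|R\|_{4j}\le Cj/d$ for $j\ge1$.

For the last term in \eqref{eq:unroll}, let $0\le j\le\lceil\log d\rceil$, so that $j\le J/2$. When $c_0$ is small,
\[
N_{J-j}(t)\,\Delta\le6\sqrt{2d}\,\Big(\frac{CnJ}{p^2}\Big)^{J-j}\Big(\frac{CJ}p\Big)^{2j}\le6\sqrt{2d}\,e^{-J}\Big(\frac{CJ}d\Big)^{2j}\le d^{-9}\Big(\frac{Cj}d\Big)^{2j},
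\]
with the convention $0^0=1$. Here we used $J^{2j}e^{-J/2}\le(4j)^{2j}$ and $e^{-J/2}\le d^{-10}$.

For $j=0$ these bounds give $m_0(t)\le1+Cn/d^2\le2$, which closes the induction. For $j\ge1$ they give $m_j(t)\le(Cj/d)^{2j}$. \qed

\subsection{Proof of Lemma~\ref{lem:evasive}}

For a matrix $H$ with $d$ rows, let $Q_H$ be the positive semidefinite form $G\mapsto\dist(GH^\top,\cL)^2$. Markov's inequality and integration over $G$ give
\[
\nu\{\dist(M,\cL)\le\delta\}\le e^{p/2}\,\bE\exp\Big(-\frac{p\dist(M,\cL)^2}{2\delta^2}\Big)=e^{p/2}\,\Upsilon,\qquad\Upsilon:=\bE\det\Big(I+\frac{Q_H}{d\delta^2}\Big)^{-1/2}.
\]
Place $N=\lfloor d/r\rfloor$ independent copies of $H$ side by side, to form a Gaussian matrix $\mathbf H$ with between $d/2$ and $d$ columns. The diagonal blocks of $Q_{\mathbf H}$ are independent copies of $Q_H$. By Fischer's inequality, the determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Hence
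\[
\Upsilon^N\le\bE\det\Big(I+\frac{Q_{\mathbf H}}{d\delta^2}\Big)^{-1/2}.
\]

Let $s$ be the $\lceil d/8\rceil$-th largest singular value of $\mathbf H$. The inequality $\|\mathbf G\mathbf H^\top\|_\F\ge s\|\mathbf G\|_\F$ holds on a subspace of matrices $\mathbf G$ of dimension at least $d^2/8$. The requirement $\mathbf G\mathbf H^\top\perp\cL$ removes at most $d^2/16$ dimensions. So $Q_{\mathbf H}$ has at least $d^2/16$ eigenvalues that are at least $s^2$, and
\[
\Upsilon^N\le\delta^{d^2/32}+\bP(s^2<d\delta).
\]

Let $W$ be $1/d$ times the Gram matrix of the first $\lfloor d/2\rfloor$ columns of $\mathbf H$. If $s^2<d\delta$, then at least $d/4$ eigenvalues of $W$ are below $\delta$, so $\det W\le\delta^{d/4}e^{\tr W}$. Markov's inequality with power $d/16$, followed by Cauchy--Schwarz, gives
\[
\bP(s^2<d\delta)\le\delta^{d^2/64}\big(\bE e^{d\tr W/8}\big)^{1/2}\big(\bE(\det W)^{-d/8}\big)^{1/2}.
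\]
The variable $d\tr W$ is chi-square with at most $d^2/2$ degrees of freedom, so the first expectation is at most $e^{Cd^2}$. By Bartlett's decomposition, $\det W$ is a product of $\lfloor d/2\rfloor$ independent variables $\chi^2_j/d$ with $d/2\le j\le d$. Each satisfies
\[
\bE(\chi_j^2/d)^{-d/8}=(d/2)^{d/8}\,\frac{\Gamma(j/2-d/8)}{\Gamma(j/2)}\le e^{Cd},
\]
where $\Gamma$ now denotes the gamma function. Thus $\Upsilon^N\le e^{Cd^2}\delta^{d^2/64}$. Since $d/(2r)\le N\le d/r$, we obtain $\Upsilon\le e^{Cp}\delta^{p/64}$. \qed

\end{document}
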